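# Sharp Sobolev Convergence Exponents for an Extended Newton-type Method on Strongly Regular Generalized Equations with Definable Set-valued Part

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $s$ be the local solution mapping of a strongly regular generalized equation

$$0\in f(p,x)+F(x). \tag{1}$$

The iterates $x_k(p)$ of the extended Newton-type method, started near $s(p)$, are known to converge quadratically for each parameter $p$. We study the convergence of the functions $x_k$ to $s$. Suppose that $F$ acts between Euclidean spaces and is definable in an o-minimal structure, and that $f$ is of class $C^{r-1,1}$ for an integer $r\ge2$. For a Lipschitz starting function near $s$, we prove that a uniform error $O(\theta^{2^k})$ implies an error $O(\theta^{\nu2^k})$ in $W^{1,q}$, $1\le q<\infty$, uniformly over parameter segments, where

$$\nu=\min\{1/q,\ 1-1/r\}.$$

The bound has an additional logarithmic factor when $q=r/(r-1)$. The exponent is optimal for all $q$ and $r$, and strict complementarity is not assumed. If $f$ is also definable and $r\ge3$, convergence is Q-quadratic in a total variation norm. Without definability of $F$, the derivatives need not converge.

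**Key–Words:** Parametric generalized equations, Extended Newton-type method, Solution mapping, Strong regularity, Sobolev convergence, O-minimal structures.

**AMS(MOS) Subject Classifications:** 49J53, 65K15, 90C31, 03C64.

## 1 Introduction

Let $P$, $X$ and $Y$ be real Banach spaces, let $f:P\times X\to Y$ be Fréchet differentiable in $x$, and let $F:X\rightrightarrows Y$. Our aim is to approximate the solution mapping of (1) together with its derivatives. Parametric equations, complementarity problems, variational inequalities and optimality systems of conic programs all have this form. Their solution mappings are often Lipschitz without being differentiable everywhere.

The set of Newton steps at $x$ is

$$\mathcal D_p(x)=\{d\in X:\ 0\in f(p,x)+D_xf(p,x)d+F(x+d)\}.$$

Rashid [8] studied the following parametric version of a method of Rashid, Yu, Li and Wu [9].

**Algorithm 1 (Extended Newton-type method)**

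*Step 1.* Fix $\eta\ge1$ and a starting point $x_0$, and let $k=0$.

*Step 2.* Terminate if $0\in\mathcal D_p(x_k)$.

*Step 3.* Take any $d_k\in\mathcal D_p(x_k)$ with $\|d_k\|\le\eta\,\mathrm{dist}(0,\mathcal D_p(x_k))$.

*Step 4.* Let $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 2.

The main result of [8], Theorem 14, asserts that $x_k(p)\to s(p)$ quadratically for each $p$. It assumes that $f$ is Lipschitz in $p$, that $D_xf$ is Lipschitz in $x$, and that the inverse of the linearization has a single-valued Lipschitz localization. The last condition is Robinson's strong regularity [14].

For the basic Newton iteration, Dontchev and Rockafellar [1] proved that the convergence is uniform in $p$. When $D_xf$ is Lipschitz in both variables, they also proved that the Newton sequence depends in a Lipschitz way on $p$ and $x_0$. A metrically regular version appears in [2], and Kantorovich-type criteria appear in [10, 12]. These results do not estimate the derivative of $x_k-s$, which is the error made when the sensitivity of an iterate replaces that of the solution.

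Derivatives of iterates have been studied in automatic differentiation. For smooth iteration maps see Gilbert [5] and, for quadratically convergent ones, Bolte, Pauwels and Vaiter [4]. The closest nonsmooth result known to us is [3]. It proves almost everywhere convergence of the Jacobians for path-differentiable contractions. For semialgebraic piecewise smooth maps it gives a linear rate with a constant depending on the parameter, and this linear rate was improved in [13].

Our main result, Theorem 10, gives doubly exponential rates in Sobolev norms with the optimal exponent. It requires Euclidean spaces $X,Y$, a definable $F$ and $f\in C^{r-1,1}$. The parameter space may be any Banach space, $f$ need not be definable, and the constants are uniform over all parameter segments, including those along which strict complementarity fails. The theorem also gives Q-quadratic convergence of values and derivatives together when $r\ge3$: almost everywhere in general, and in norm when $f$ is definable.

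Under the hypotheses of [8] alone, after reducing the neighborhoods, we obtain convergence in the Hölder norm of exponent $1/2$. That exponent cannot be raised, so additional hypotheses are necessary for any statement about Lipschitz iterates.

The principal tool is the weak-type inequality of Lemma 9. Its proof uses the quasi-convex decomposition of Kurdyka and Parusiński [6] and Yomdin's idea of replacing a smooth map by Taylor polynomials on small cells [16].

Section 2 contains the notation and two lemmas on definable families. Section 3 contains the convergence theorem and the examples showing its sharpness. Section 4 summarizes the results and their limits.

## 2 Notations and Preliminary results

We write $\mathbb B_a(x)$ for a closed ball, $\|\cdot\|_\infty$ for the supremum norm, $|E|$ for the Lebesgue measure of a set $E$, and $t_+=\max\{t,0\}$. Fix $(\bar p,\bar x)$ and put

$$Q=\mathbb B_\rho(\bar p),\qquad U=\mathbb B_a(\bar x),\qquad A=D_xf(\bar p,\bar x),$$

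$$G(x)=f(\bar p,\bar x)+A(x-\bar x)+F(x).$$

**Definition 1** *Equation (1) is strongly regular at $(\bar p,\bar x)$ if $0\in G(\bar x)$ and, for some neighborhood $U'$ of $\bar x$, the mapping $y\mapsto G^{-1}(y)\cap U'$ is single-valued and Lipschitz near $0$.*

For an integer $r\ge2$, the notation $f\in C^{r-1,1}$ means that $f$ is $r-1$ times Fréchet differentiable near $Q\times U$, and that its derivatives up to this order are bounded and Lipschitz on $Q\times U$.

**Definition 2** *A segment is a map $p(t)=p_0+tv$, $\|v\|=1$, from a compact nondegenerate interval $I$ into $Q$. For a Lipschitz map $u$ from $Q$ to a Euclidean space, write $u(t)=u(p(t))$ and $u'=du/dt$. For $1\le q<\infty$ define*

$$V_q(u)=\sup_{\text{segments}}\Big(\int_I\|u'(t)\|^q\,dt\Big)^{1/q}.$$

Thus $V_1(u)$ is the supremum of the total variations of $u$ along segments.

The word *definable* refers to a fixed o-minimal structure on the real field [7]. Semialgebraic sets are definable in every such structure. Examples of definable mappings $F$ are therefore the normal cone mappings of polyhedra, second-order cones and positive semidefinite cones. A family of sets or maps is definable if it is definable jointly with its finite-dimensional index.

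We use definable choice [7] and the following published results.

**Lemma 3**

(i) *(Uniform monotonicity [7].) For a definable family of real functions on intervals there is an integer $N$ such that each member, after removal of at most $N$ points, is $C^1$ and monotone on each remaining interval.*

(ii) *(Quasi-convex decomposition with parameters [6, Section 1].) There is $K=K(n)$ with the following property. For a definable family of subsets of $\mathbb R^n$ there is $N$ such that each member is a union of at most $N$ sets, in each of which any two points $z,z'$ are joined by an arc of length at most $K\|z-z'\|$.*

(iii) *(Verdier stratification [15].) A definable set $\Gamma$ has a finite partition into $C^2$ submanifolds with the following property. If $\mathcal T_z$ is the tangent space at $z$ to the manifold containing $z$, then for each $z\in\Gamma$ there is $C_z$ such that*

$$\mathrm{dist}(\zeta,\mathcal T_{z'})\le C_z\|z-z'\|\,\|\zeta\|\qquad(z'\in\Gamma,\ \zeta\in\mathcal T_z). \tag{2}$$

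Inequality (2) follows from Verdier's condition for strata whose frontier contains $z$, and from $C^2$ smoothness for the stratum of $z$. It is trivial for $z'$ bounded away from $z$.

**Definition 4** *A tame family is a definable family of maps $E:J\times Z\to\mathbb R^n$ that are Lipschitz in each of their two variables with a common constant $L>0$. Here $J$ is a compact nondegenerate interval and $Z\subset\mathbb R^m$. Both may depend on the member.*

Let $\partial E(t,z)$ be the right derivative in $t$, taken to be zero at the right endpoint of $J$. It exists because bounded definable functions of one variable have one-sided limits, and it is definable jointly with the index. For a Lipschitz curve $(t(l),z(l))$ in $J\times Z$ and $u(l)=E(t(l),z(l))$ we have

$$\|\dot u-\dot t\,\partial E(t,z)\|\le L\|\dot z\|\quad\text{almost everywhere}. \tag{3}$$

Indeed, $u(l')-u(l)$ differs from $E(t(l'),z(l))-E(t(l),z(l))$ by at most $L\|z(l')-z(l)\|$. If $\dot t(l)\ne0$, divide by $l'-l$ and let $l'\to l$ from the side on which $t(l')>t(l)$. If $\dot t(l)=0$, the second difference is $o(l'-l)$.

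The next two lemmas concern curves that need not be definable.

**Lemma 5** *For every tame family there are $N$ and $C_0$ with the following property. Let $E$ be a member, let $z:J\to Z$ be Lipschitz, let $u(t)=E(t,z(t))$ and let $\tau>0$. Up to a null set, the set*

$$\{t\in J:\ \|u'(t)\|>L\|z'(t)\|+\tau\}$$

*is covered by $N$ sets $\Theta_i\subset J$ such that*

$$\tau|t_1-t_2|\le C_0\big(\|z(t_1)-z(t_2)\|+\|u(t_1)-u(t_2)\|\big)\qquad(t_1,t_2\in\Theta_i). \tag{4}$$

**Proof:** Let $K=K(1+m+n)$. The sets

$$W=\Big\{\Big(\frac{\tau t}{4K},\,Ly,\,E(t,y)\Big):\ (t,y)\in J\times Z,\ \|\partial E(t,y)\|>\tau\Big\}$$

form a definable family, indexed by $\tau$ and the index of $E$. Let $W_1,\dots,W_N$ be the pieces from Lemma 3(ii), and put

$$\Theta_i=\{t\in J:\ (\tau t/(4K),Lz(t),u(t))\in W_i\}.$$

By (3), these sets give the required covering.

For $t_1,t_2\in\Theta_i$, join the corresponding points of $W_i$ by an arc in $W_i$ of length

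$$\ell\le\tfrac\tau4|t_1-t_2|+KL\|z(t_1)-z(t_2)\|+K\|u(t_1)-u(t_2)\|.$$

Parametrize the arc by length. Its last two components have speed at most one, and $\|\partial E\|>\tau$ along it. Hence (3) gives $\tau|\dot t|\le2$ almost everywhere on the arc. Thus $\tau|t_1-t_2|\le2\ell$, and (4) follows with $C_0=4K\max\{L,1\}$. ∎

**Lemma 6** *Suppose that all members of a tame family satisfy $0\in Z$ and $E(\cdot,0)=0$. There is $C$, depending only on the family, such that for $z$ and $u$ as in Lemma 5,*

$$\int_J\|u'\|\le L\int_J\|z'\|+C\|z\|_\infty.$$

**Proof:** For $\beta\ge0$ let

$$m(t)=\sup\{\|\partial E(t,y)\|:\ y\in Z,\ \|y\|\le\beta\}\le L.$$

Definable choice gives $\xi(t)\in Z$ with $\|\xi(t)\|\le\beta$ and $\|\partial E(t,\xi(t))\|\ge m(t)/2$, definably in $t$, $\beta$ and the index of $E$. The coordinates of $\xi$ are bounded by $\beta$, and those of $\tilde u=E(\cdot,\xi(\cdot))$ by $L\beta$. By Lemma 3(i), they are $C^1$ and monotone on each of a uniformly bounded number of intervals. Applying (3) on these intervals gives

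$$\int_Jm\le2\int_J(\|\tilde u'\|+L\|\xi'\|)\le C\beta.$$

For $\beta=\|z\|_\infty$, (3) also gives $\|u'\|\le m+L\|z'\|$ almost everywhere. ∎

## 3 Convergence analysis of the Extended Newton-type method

We make the following standing assumptions, in which all constants are positive.

**(A1)** $0\in G(\bar x)$, and $\sigma(y)=G^{-1}(y)\cap U$ is single-valued and $\kappa$-Lipschitz on $\mathbb B_{a/\kappa}(0)$.

**(A2)** On $Q\times U$, the map $f$ is $\lambda$-Lipschitz in $p$, $D_xf$ is $\gamma$-Lipschitz in $x$, and $\|D_xf-A\|\le\chi$.

**(A3)** $\kappa\chi<1$ and $M\lambda\rho<a$, where $M=\kappa/(1-\kappa\chi)$.

Strong regularity implies (A1) for all small $a$. If $D_xf$ is continuous, (A3) is obtained by reducing $a$ and then $\rho$. In particular, the hypotheses of [8, Theorem 14] imply (A1)–(A3) after reduction of the radii, since conditions (a) and (c) of that theorem place $0$ in the interior of the domain of its localization.

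The estimates for derivatives require one more assumption, which is used only where stated.

**(A4)** $X$ and $Y$ are Euclidean spaces, $F$ is definable, and $f\in C^{r-1,1}$ for an integer $r\ge2$. We write $r^*=r/(r-1)$.

Define

$$c=\frac aM-\lambda\rho,\qquad \delta=\min\Big\{\frac1{10M\gamma},\frac{Mc}{3\eta}\Big\}, \tag{5}$$

$$g(p,x)=f(\bar p,\bar x)+A(x-\bar x)-f(p,x),$$

$$R(p,u,x)=f(p,x)-f(p,u)-D_xf(p,u)(x-u).$$

The first lemma is essentially known [1, 8, 14]. We prove it with the constants needed below.

**Lemma 7**

(i) *For $p\in Q$ and $\|y\|\le c$, the inclusion $y\in f(p,x)+F(x)$ has exactly one solution $x=\Psi(p,y)$ in $U$. It satisfies*

$$x=\sigma(g(p,x)+y), \tag{6}$$

$$\|\Psi(p,y)-\Psi(p',y')\|\le M(\lambda\|p-p'\|+\|y-y'\|). \tag{7}$$

(ii) *Put $s(p)=\Psi(p,0)$. If $\|u-s(p)\|\le\delta$, exactly one $d\in\mathcal D_p(u)$ satisfies $\|d\|\le\eta\,\mathrm{dist}(0,\mathcal D_p(u))$. For this $d$,*

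$$\|u+d-s(p)\|\le\tfrac12M\gamma\|u-s(p)\|^2\le\tfrac1{20}\|u-s(p)\|. \tag{8}$$

**Proof:** (i) The inclusion is equivalent to $g(p,x)+y\in G(x)$. For $x\in U$ we have $\|g(p,x)+y\|\le\lambda\rho+\chi a+c=a/\kappa$, so it is equivalent to (6). The right side of (6) is a $\kappa\chi$-contraction of $U$. This gives existence and uniqueness, and subtracting two instances of (6) gives (7).

(ii) Write $s=s(p)$ and $\epsilon=\|u-s\|$. By (7), $\|s-\bar x\|\le M\lambda\rho$, so $B=\mathbb B_{Mc}(s)\subset U$. The map $\ell(x)=g(p,x)+R(p,u,x)$ is affine, with linear part of norm at most $\chi$. Moreover, $x-u\in\mathcal D_p(u)$ if and only if $\ell(x)\in G(x)$. For $x\in B$,

$$\|\ell(x)-g(p,s)\|\le\chi\|x-s\|+\tfrac12\gamma\epsilon^2\le\chi Mc+c=Mc/\kappa.$$

Also $\|g(p,s)\|\le\lambda\rho+\chi M\lambda\rho=M\lambda\rho/\kappa$, whence $\|\ell(x)\|\le a/\kappa$. Since $s=\sigma(g(p,s))$, the map $\sigma\circ\ell$ is a contraction of $B$. Its fixed point $x^+$ is the only point of $B\cap(u+\mathcal D_p(u))$. The displayed estimate gives $\|x^+-s\|\le M\gamma\epsilon^2/2\le\epsilon/20$.

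In particular $\|x^+-u\|\le2\epsilon$. Any $d\in\mathcal D_p(u)$ with $\|d\|\le2\eta\epsilon$ satisfies $\|u+d-s\|\le3\eta\epsilon\le Mc$, and so equals $x^+-u$. Hence $x^+-u$ has least norm in $\mathcal D_p(u)$ and is the only admissible step. ∎

From now on, $x_0:Q\to X$ is a Lipschitz function with $\|x_0-s\|_\infty\le\delta$. By Lemma 7, Algorithm 1 determines functions $x_k:Q\to U$. If it terminates at some $p$, then $x_k(p)=s(p)$, and we continue the sequence with this value. Put

$$e_k=x_k-s,\qquad \epsilon_k=\|e_k\|_\infty,\qquad w_{k+1}(p)=R(p,x_k(p),x_{k+1}(p)).$$

The Newton inclusion says that $w_{k+1}\in f(p,x_{k+1})+F(x_{k+1})$. Since $d_k=x_{k+1}-x_k$ satisfies $\|d_k\|\le2\|e_k\|$ pointwise, we obtain

$$\|w_{k+1}(p)\|\le2\gamma\|e_k(p)\|^2\le c,\qquad x_{k+1}(p)=\Psi(p,w_{k+1}(p)). \tag{9}$$

Below, $C$ denotes constants that may depend on the data, on the Lipschitz constant of $x_0$ and on the numbers fixed in each statement. They do not depend on $k$, on points of $Q$ or on segments.

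**Lemma 8** *For $p,p'\in Q$ write $\Delta u=\|u(p)-u(p')\|$, and put*

$$\omega=\sup_{x\in U}\|D_xf(p,x)-D_xf(p',x)\|,\qquad m_k=\max\{\|e_k(p)\|,\|e_k(p')\|\}.$$

*Then*

$$\Delta x_k\le C(\|p-p'\|+\omega),\qquad \Delta w_{k+1}\le Cm_k(\|p-p'\|+\omega). \tag{10}$$

*Under (A4), the functions $x_k$ have a common Lipschitz constant, and almost everywhere on each segment*

$$\|w_{k+1}'\|\le C\|e_k\|. \tag{11}$$

*If also $r\ge3$, then almost everywhere on each segment*

$$\|w_{k+1}'\|\le C\|e_k\|\big(\|e_k\|+\|e_k'\|+\|e_{k+1}'\|\big). \tag{12}$$

**Proof:** We have $w_{k+1}=Hd_k$, where

$$H=\int_0^1[D_xf(p,x_k+ld_k)-D_xf(p,x_k)]\,dl.$$

At both parameters, $\|d_k\|\le2m_k$ and $\|H\|\le\gamma m_k$. Furthermore, $\Delta H\le2\omega+\frac\gamma2\Delta x_{k+1}+\frac{3\gamma}2\Delta x_k$. Hence

$$\Delta w_{k+1}\le m_k(4\omega+2\gamma\Delta x_{k+1}+4\gamma\Delta x_k).$$

By (7), (9) and $M\gamma m_k\le1/10$,

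$$\Delta x_{k+1}\le M\lambda\|p-p'\|+4M\delta\omega+\tfrac15\Delta x_{k+1}+\tfrac25\Delta x_k.$$

Thus $\Delta x_{k+1}\le\frac12\Delta x_k+C(\|p-p'\|+\omega)$, and (10) follows. Under (A4) we have $\omega\le C\|p-p'\|$, which gives the common Lipschitz constant and (11).

For $r\ge3$, write $w_{k+1}=H_2[d_k,d_k]$ with

$$H_2=\int_0^1(1-l)D_x^2f(p,x_k+ld_k)\,dl.$$

The map $H_2$ is bounded and Lipschitz in $p$, uniformly in $k$. Therefore $\|w_{k+1}'\|\le C\|d_k\|(\|d_k\|+\|d_k'\|)$. Since $d_k=e_{k+1}-e_k$, this proves (12). ∎

The central estimate bounds the measure of the set on which a small residual causes a large error in the derivative.

**Lemma 9** *Under (A4) there is a constant $C$ with the following property. Let $p:I\to Q$ be a segment, and let $w:I\to\mathbb B_c(0)$ be Lipschitz with $\|w\|_\infty\le\beta$. Put $x(t)=\Psi(p(t),w(t))$ and $e=x-s$. Then*

$$\big|\{t\in I:\ \|e'(t)\|>C\|w'(t)\|+\tau\}\big|\le C\beta\,\tau^{-r^*}\qquad(\tau>0). \tag{13}$$

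*The set in (13) is null for $\tau>2M\lambda$.*

**Proof:** By (7),

$$\|e\|\le M\beta,\qquad\|s'\|\le M\lambda,\qquad\|x'\|\le M\lambda+M\|w'\|.$$

We take $C\ge M$, which proves the last assertion.

Let $\tau\le2M\lambda$ and put $h=b\,\tau^{1/(r-1)}$. The constant $b>0$ will be chosen below, depending only on the data and small enough that $h\le1$. The constants $C_1,C_2,C_3$ will not depend on $b$. If $\beta>h$, then $\beta\tau^{-r^*}\ge b/(2M\lambda)$, and (13) follows from $|I|\le2\rho$. So assume that $\beta\le h$.

Divide $I$ into at most $(2\rho+1)/h$ intervals of length at most $h$. Let $J$ be one of them and fix $t_0\in J$. By (7), both $x(J)$ and $s(J)$ lie in

$$B=\mathbb B_{M(\lambda+1)h}(s(t_0)).$$

Let $\pi$ be the Taylor polynomial of degree $r-1$ of $(t,\xi)\mapsto g(p(t),\xi)$ at $(t_0,s(t_0))$, and let $\varrho(t,\xi)=g(p(t),\xi)-\pi(t,\xi)$. Taylor's theorem gives $\|D\varrho\|\le C_1h^{r-1}$ on the convex set $J\times(B\cap U)$. The Taylor coefficients are uniformly bounded, so $\|D_t\pi\|\le C_1$ and $\|D_\xi\pi\|\le\chi+C_1h$ on $J\times B$. Fix $\chi_1\in(\chi,1/\kappa)$. For small $b$ we then have

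$$\|D_t\pi\|\le C_1,\qquad\|D_\xi\pi\|\le\chi_1\qquad\text{on }J\times B. \tag{14}$$

Let $\Pi_0$ and $\Pi_B$ be the Euclidean projections onto $\mathbb B_{a/\kappa}(0)$ and $B$. For $(t,y)\in J\times Y$, let $\Phi(t,y)$ be the fixed point in $X$ of the $\kappa\chi_1$-contraction

$$\xi\mapsto\sigma\big(\Pi_0(\pi(t,\Pi_B\xi)+y)\big).$$

With $M_1=\kappa/(1-\kappa\chi_1)$, the map $\Phi$ is $M_1C_1$-Lipschitz in $t$ and $M_1$-Lipschitz in $y$. Put

$$E(t,y_1,y_2)=\Phi(t,y_1)-\Phi(t,y_2).$$

The map $\sigma$ is definable, because $G$ is the sum of an affine map and $F$. Let $J$, $B$ and $\pi$ range over all compact nondegenerate intervals, closed balls and polynomial maps of degree at most $r-1$ that satisfy (14). This is a semialgebraic set of indices, so the resulting maps $E$ form a single tame family. Its constants $L$, $N$ and $C_0$ are independent of the segment and of $w$, $\tau$ and $b$.

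Define $z=(z_1,z_2)$ on $J$ by

$$z_1(t)=w(t)+\varrho(t,x(t)),\qquad z_2(t)=\varrho(t,s(t)).$$

By (6), $x(t)=\Phi(t,z_1(t))$ and $s(t)=\Phi(t,z_2(t))$. Hence $e(t)=E(t,z(t))$. The bound on $D\varrho$ gives

$$\|z_1'\|\le C_2(\|w'\|+h^{r-1}),\qquad\|z_2'\|\le C_2h^{r-1},\qquad\|z_1-z_2\|\le C_2\beta.$$

We estimate increments of $z_1$ by writing $z_1=z_2+(z_1-z_2)$. Since $h^{r-1}=b^{r-1}\tau$, we obtain

$$\begin{aligned}\|z'\|&\le C_3(\|w'\|+b^{r-1}\tau),\\ \|z(t_1)-z(t_2)\|+\|e(t_1)-e(t_2)\|&\le C_3(b^{r-1}\tau|t_1-t_2|+\beta).\end{aligned} \tag{15}$$

Choose $b$ so that also $LC_3b^{r-1}\le1/2$ and $C_0C_3b^{r-1}\le1/4$. Apply Lemma 5 with $\tau/2$ in place of $\tau$. By the first line of (15), the sets $\Theta_i$ cover almost all $t\in J$ with $\|e'\|>LC_3\|w'\|+\tau$. By (4) and the second line of (15), each $\Theta_i$ has diameter at most $4C_0C_3\beta/\tau$. Summing over $i$ and $J$ bounds the measure by

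$$\frac{2\rho+1}{h}\cdot\frac{4NC_0C_3\beta}{\tau}\le C\beta\tau^{-r^*}.\qquad∎$$

For $1\le q<\infty$ and $\beta>0$ put

$$\nu=\min\Big\{\frac1q,\,1-\frac1r\Big\},\qquad
\Omega(\beta)=\begin{cases}\beta^\nu,&q\ne r^*,\\ \beta^\nu\big(\log(2+1/\beta)\big)^{1/q},&q=r^*.\end{cases}$$

We can now state the main result.

**Theorem 10** *Assume (A1)–(A3), let $\eta\ge1$, and let $x_0:Q\to X$ be Lipschitz with $\|x_0-s\|_\infty\le\delta$. Then Algorithm 1 generates a unique sequence for every $p\in Q$, and*

$$\|e_{k+1}(p)\|\le\tfrac12M\gamma\|e_k(p)\|^2.$$

*Fix any $\theta\in(0,1)$ and $C_*$ such that $\epsilon_k\le C_*\theta_k$ for all $k$, where $\theta_k=\theta^{2^k}$. The choice $\theta=M\gamma\delta/2$, $C_*=2/(M\gamma)$ is always possible. The following statements hold for all $k\ge0$.*

(a) *For all $p,p'\in Q$,*

$$\|e_{k+1}(p)-e_{k+1}(p')\|\le C\epsilon_k\|p-p'\|^{1/2}.$$

(b) *Under (A4), for each $1\le q<\infty$,*

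$$V_q(x_k-s)\le C\,\Omega(\theta_k). \tag{16}$$

(c) *Assume (A4) with $r\ge3$. On every segment and for almost every $t$, the numbers $j_k(t)=\|e_k(t)\|+\|e_k'(t)\|$ satisfy*

$$j_{k+1}(t)\le C_t\,j_k(t)^2,$$

*where $C_t$ depends on the segment and on $t$, but not on $k$.*

(d) *Assume (A4) with $r\ge3$. Suppose also that $P$ is Euclidean and that $f|_{Q\times U}$ is definable. Then, for the norm $\|u\|_*=\|u\|_\infty+V_1(u)$,*

$$\|e_{k+1}\|_*\le C\epsilon_k\|e_k\|_*\le C\|e_k\|_*^2.$$

**Proof:** The assertions preceding (a) follow from Lemma 7.

(a) Let $d=\|p-p'\|>0$ and $\phi=f(p,\cdot)-f(p',\cdot)$. On $U$ we have $\|\phi\|\le\lambda d$, and $D\phi$ is $2\gamma$-Lipschitz. We use Landau's interpolation argument. For $0<h\le a$, each $x\in U$ lies in a ball $\mathbb B_h(z)\subset U$. Taylor's formula on this ball gives $\|D\phi(z)\|\le2\lambda d/h+\gamma h$, so

$$\|D\phi(x)\|\le2\lambda d/h+3\gamma h.$$

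Taking $h=a\sqrt{d/(2\rho)}$ yields $\omega\le C\sqrt d$. By (10), $\Delta w_{k+1}\le C\epsilon_k\sqrt d$.

Put $y=w_{k+1}(p')$. By (7) and (9),

$$\begin{aligned}\Delta e_{k+1}&\le M\Delta w_{k+1}+\|\Psi(p,y)-\Psi(p,0)-\Psi(p',y)+\Psi(p',0)\|\\ &\le C\epsilon_k\sqrt d+\min\{2M\lambda d,\ 4M\gamma\epsilon_k^2\}\le C\epsilon_k\sqrt d.\end{aligned}$$

(b) On a segment, apply Lemma 9 with $w=w_{k+1}$ and $\beta=2\gamma C_*^2\theta_{k+1}$. With the constant of that lemma, the function $u=(\|e_{k+1}'\|-C\|w_{k+1}'\|)_+$ satisfies

$$\int_Iu^q\le q\int_0^{2M\lambda}\tau^{q-1}\min\{2\rho,\ C\beta\tau^{-r^*}\}\,d\tau.$$

For $q>r^*$, the right side is at most $C\beta$. For $q\le r^*$, split the integral at $\tau=\beta^{1/r^*}$. This gives $C\beta^{q/r^*}$ if $q<r^*$, and $C\beta\log(2+1/\beta)$ if $q=r^*$. Since $1/r^*=1-1/r$, in all cases

$$V_q(e_{k+1})\le C\,\Omega(\theta_{k+1})+C\,V_q(w_{k+1}). \tag{17}$$

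If $r=2$, then $\nu\le1/2$, and (11) gives $V_q(w_{k+1})\le C\theta_{k+1}^{1/2}\le C\Omega(\theta_{k+1})$. This proves (16).

If $r\ge3$, insert (12) into (17). The numbers $V_q(e_k)$ are uniformly bounded by Lemma 8. For large $k$, the term $C\theta_kV_q(e_{k+1})$ can be absorbed on the left, and we get

$$V_q(e_{k+1})\le C\,\Omega(\theta_{k+1})+C\theta_kV_q(e_k).$$

Since $\Omega(\theta_k)/\Omega(\theta_{k+1})\le\theta_k^{-\nu}$, the ratios $a_k=V_q(e_k)/\Omega(\theta_k)$ satisfy $a_{k+1}\le C+C\theta_k^{1-\nu}a_k$ for large $k$. As $\nu<1$, they are bounded.

(c) The use of a Verdier stratification of a graph to compare derivatives is familiar in nonsmooth optimization; see [11]. Apply Lemma 3(iii) to $\Gamma=\mathrm{gph}\,\sigma$. Along the segment put

$$y=g(p,s),\qquad y_k=g(p,x_k)+w_k\quad(k\ge1).$$

By (6), $z=(y,s)$ and $z_k=(y_k,x_k)$ are Lipschitz curves in $\Gamma$. The preimage of a stratum under such a curve has only countably many isolated points. Hence, for almost every $t$, all these curves are differentiable, with $z'(t)\in\mathcal T_{z(t)}$ and $z_k'(t)\in\mathcal T_{z_k(t)}$. Fix such a $t$ at which (11) and (12) also hold for all $k$.

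By (7), $\|e_k\|\le M\|w_k\|$, and so $\|z_k-z\|\le C\|w_k\|$. By (2), $z_k'-z'$ lies within $C_t\|w_k\|$ of $\mathcal T_{z_k(t)}$. Every vector $(\zeta_Y,\zeta_X)$ in this space satisfies $\|\zeta_X\|\le\kappa\|\zeta_Y\|$, because $\sigma$ is $\kappa$-Lipschitz. Consequently

$$\|e_k'\|\le\kappa\|y_k'-y'\|+C_t\|w_k\|.$$

On the other hand,

$$y_k'-y'=w_k'+D_xg(p,x_k)e_k'+[Dg(p,x_k)-Dg(p,s)](v,s').$$

Using $\|D_xg\|\le\chi$ and the Lipschitz continuity of $Dg$, we obtain

$$\|e_k'\|\le M\|w_k'\|+C_t\|w_k\|\qquad(k\ge1). \tag{18}$$

By (9) and (11), this gives $\|e_{k+1}'\|\le C_t\|e_k\|$. Substituting into (12) and using (18) again yields $\|e_{k+1}'\|\le C_t\|e_k\|j_k$. Together with (8), this proves (c).

(d) The map $\Psi$ is now definable. Hence the maps

$$E(t,y)=\Psi(p_0+tv,y)-\Psi(p_0+tv,0),\qquad(t,y)\in I\times\mathbb B_c(0),$$

indexed by all segments, form a tame family. Lemma 6 and (9) give

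$$V_1(e_{k+1})\le CV_1(w_{k+1})+C\epsilon_k^2.$$

With (11) this yields $V_1(e_{k+1})\le C\epsilon_k$. With (12) it then yields $V_1(e_{k+1})\le C\epsilon_k(\epsilon_k+V_1(e_k))$. Adding $\epsilon_{k+1}\le C\epsilon_k^2$ completes the proof. ∎

For a finite-dimensional parameter and a fixed starting point, the theorem has the following local form.

**Corollary 11** *Let $P,X,Y$ be Euclidean spaces, let $F$ be definable, and let $f$ be of class $C^r$ near $(\bar p,\bar x)$ for an integer $r\ge2$. Suppose that (1) is strongly regular at $(\bar p,\bar x)$, and let $\eta\ge1$. Then there is a ball $Q$ around $\bar p$ such that, for every constant $x_0$ near $\bar x$ and every $1\le q<\infty$,*

$$\|x_k-s\|_{W^{1,q}(\mathrm{int}\,Q)}\le C\,\Omega(\theta_k),$$

*with $\theta_k$ as in Theorem 10.*

**Proof:** Assumptions (A1)–(A4) hold for suitable radii. Reducing $\rho$ does not decrease $\delta$, so we may assume that $M\lambda\rho\le\delta/2$. Every constant $x_0\in\mathbb B_{\delta/2}(\bar x)$ then satisfies $\|x_0-s\|_\infty\le\delta$. Apply (16) on segments parallel to the coordinate axes and use Fubini's theorem. ∎

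We finish with three examples. In each of them $P=\mathbb R$ and $(\bar p,\bar x)=(0,0)$. Newton's iteration for $\xi+\xi^2=0$ is $\xi\mapsto\xi^2/(1+2\xi)$, and for small $\theta>0$ it has the orbit

$$\xi_k=\frac{\theta_k}{1-\theta_k}.$$

**Example 12 (The exponent $\nu$ is optimal).** Fix an integer $r\ge2$. Let $X=Y=\mathbb R^2$ and

$$f(p,\xi,\zeta)=(\xi+\xi^2,\ \zeta-\xi-\varphi(p)),\qquad F(\xi,\zeta)=\{0\}\times N_{[0,\infty)}(\zeta),$$

where $N$ denotes the normal cone. Suppose that $\varphi(0)=0$ and that $\varphi$ is $\frac1{64}$-Lipschitz on $[-1,1]$. Then $\sigma(y)=(y_1,(y_1+y_2)_+)$, and (A1)–(A3) hold with

$$\kappa=\gamma=2,\qquad a=\tfrac18,\qquad\chi=\tfrac14,\qquad\lambda=\tfrac1{64},\qquad\rho=1.$$

Choose $\theta$ with $\xi_0\le\delta/2$, put $h_k=\theta_k^{1/r}$, and fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$. Define $\varphi_0(p)=p^r(2p+1)$ for $p\le0$. On $I_k=[2^{-k-1},2^{-k}]$, let $\varphi_0$ be the sum of

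$$n_k=\lfloor2^{-k-1}/h_k\rfloor$$

translates of $-\theta_k\phi(p/h_k)$ with disjoint supports in the interior of $I_k$. Put $\varphi_0=0$ for $p>1$.

On $I_k$ we have $|\varphi_0^{(j)}|\le Ch_k^{r-j}$ for $0\le j\le r$, so $\varphi_0\in C^{r-1,1}$. Let $\varphi=\mu\varphi_0$, where $\mu\in(0,1]$ is so small that $|\varphi'|\le1/64$ and $|\varphi|\le\delta/2$ on $[-1,1]$. Then Theorem 10(b) applies to $x_0=(\xi_0,0)$, and

$$s(p)=(0,\varphi(p)_+),\qquad x_k(p)=(\xi_k,(\varphi(p)+\xi_k)_+)\quad(k\ge1).$$

Thus $\xi_k\le\epsilon_k\le\sqrt2\,\xi_k$, and $\|e_k'\|=|\varphi'|$ almost everywhere on $\{-\xi_k<\varphi\le0\}$.

Next to the simple zero $p=-1/2$, this set contains an interval of length comparable to $\theta_k$ on which $|\varphi'|$ is bounded away from zero. It also contains $I_k$, where

$$\int_{I_k}|\varphi'|^q=\mu^qn_kh_k(\theta_k/h_k)^q\int_0^1|\phi'|^q.$$

For each $q$ there is therefore $c_1>0$ such that, for large $k$,

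$$V_q(e_k)\ge c_1\max\{\theta_k^{1/q},\ 2^{-k/q}\theta_k^{1-1/r}\}.$$

Combined with (16), this gives

$$\lim_{k\to\infty}\frac{\log V_q(e_k)}{\log\epsilon_k}=\min\Big\{\frac1q,\,1-\frac1r\Big\}\qquad(1\le q<\infty).$$

The intervals next to $-1/2$ also show that $x_k$ does not converge to $s$ in the Lipschitz norm.

**Example 13 (Definability of $F$ cannot be dropped).** Set

$$\psi(0,\upsilon)=0,\qquad\psi(\xi_k,\upsilon)=\xi_k\sin(\upsilon/\xi_k)\quad(k\ge0).$$

Since $\xi_{k+1}\le\xi_k/2$, this function is $3$-Lipschitz on its domain. Extend it to $\mathbb R^2$ with the same constant by McShane's theorem. On $\mathbb R^3$ let

$$f(p,\xi,\upsilon,\zeta)=(\xi+\xi^2,\ \upsilon-p,\ \zeta),\qquad F(\xi,\upsilon,\zeta)=\{(0,0,-\psi(\xi,\upsilon))\}.$$

The map $\sigma(y)=(y_1,y_2,y_3+\psi(y_1,y_2))$ is $4$-Lipschitz, so (A1)–(A3) hold with constants independent of $\theta$. Take $\xi_0\le\delta$ and $x_0(p)=(\xi_0,p,0)$. Then $s(p)=(0,p,0)$ and

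$$e_k(p)=(\xi_k,\ 0,\ \xi_k\sin(p/\xi_k))\qquad(k\ge1).$$

Hence $V_1(e_k)=\int_{-\rho}^\rho|\cos(p/\xi_k)|\,dp$ has a positive limit, although $f$ is a polynomial.

**Example 14 (The exponent $1/2$ in part (a) is optimal).** Let $X=Y=\mathbb R$ and $F\equiv\{0\}$. Choose $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=0$ and $\phi'(0)=1$, and put

$$f(p,x)=x+x^2+|p|\,\phi\big((x-\xi_0)/\sqrt{|p|}\big),$$

where the last term is zero at $p=0$. For $p\ne0$, this term has bounded derivative in $p$ and bounded second derivative in $x$, and its first derivative in $x$ is $O(\sqrt{|p|})$. So $f$ and $D_xf$ are continuous, and (A1)–(A3) hold with constants independent of $\xi_0$.

Arrange that $M\lambda\rho\le\delta/2$ and $\xi_0\le\delta/2$, and take $x_0\equiv\xi_0$. Then

$$x_1(p)=\xi_0-\frac{\xi_0+\xi_0^2}{1+2\xi_0+\sqrt{|p|}}.$$

For small $|p|$ we have $s(p)=0$, and the iterates $x_1,x_2,\dots$ lie in $(0,\xi_0/2)$, where the last term of $f$ vanishes. The map $\xi\mapsto\xi^2/(1+2\xi)$ has positive derivative there. Hence for each $k\ge1$ there is $c_k>0$ with

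$$e_k(p)-e_k(0)\sim c_k\sqrt{|p|}\qquad(p\to0).$$

No such $e_k$ is Hölder continuous with an exponent greater than $1/2$.

## 4 Concluding Remarks

Under (A1)–(A3), the extended Newton-type method converges to the solution mapping in the Hölder norm of exponent $1/2$, from every sufficiently close Lipschitz starting function. If $X,Y$ are Euclidean, $F$ is definable and $f\in C^{r-1,1}$, it converges in $W^{1,q}$ along all segments with the optimal exponent $\min\{1/q,1-1/r\}$. For definable $f\in C^{2,1}$ it converges Q-quadratically in the norm $\|\cdot\|_\infty+V_1$.

For $q>r^*$, the upper bound (16) and the lower bound of Example 12 agree up to a constant. For $q\le r^*$ they differ by a power of the logarithm of the error, and we do not know whether the logarithm in (16) is needed at $q=r^*$. The constants obtained from o-minimality are not explicit. Like [8, Theorem 14], all our results assume a single-valued localization.
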